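# One Tree for Every Risk Level: Stochastic k-Center with Independent Demands in General Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that for the stochastic $k$-center problem with independent demands, every finite metric can be replaced by a single tree metric. The radius grows by at most a constant factor, and nothing is lost in the number of centers or in the failure probability. The tree dominates the given metric and is computed in deterministic polynomial time. The same tree works for every $k$, every risk level, and every split of the centers between those opened before and after the demands are seen.

The proof rests on a theorem about graphs. Every graph has a partition into cells of radius at most $8$, and a size-preserving bijection on its vertex subsets, such that a set meeting $j$ cells is mapped to a set containing $j$ independent vertices. For independent demands, we also obtain deterministic constant-factor algorithms that satisfy the probabilistic constraint exactly. For weighted covering by balls of a common radius, we obtain a fixed assignment whose cost is stochastically dominated by the adaptive optimum, provided the assigned balls are enlarged by a constant factor.

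## 1 Introduction

A probabilistic constraint asks that a plan fail with probability at most $\rho$. In a location problem, the plan fails if some point that turns out to need service is too far from every center. Agrawal, Saberi and Ye [1] studied two forms of this problem. In the non-adaptive form, the centers are fixed in advance. In the adaptive form, they are optimized for each scenario, and one asks for the value-at-risk of the optimal radius. They gave exact algorithms for both forms on tree metrics with independent demands.

We ask whether general metrics can be reduced to trees. The usual embeddings do not give such a reduction. They lose a logarithmic factor, and they bound expected distances, whereas a probabilistic constraint may depend on exponentially rare scenarios. Moreover, a fixed tree can be very bad for individual scenarios. We prove that there is nevertheless one tree that preserves the *distribution* of the optimal radius, up to a constant factor at every quantile.

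We first define the problems, and then state the results and discuss earlier work.

**Demands.** Let $(V,d)$ be a metric on $n$ vertices, and let $B(c,r)$ be the closed ball of radius $r$ around $c$. The set to be served is a random set $\tilde V\subseteq V$. Demands are *independent* if each $v$ belongs to $\tilde V$ independently with probability $p_v$.

Our structural results hold in a wider model. Given weights $\mu_v\ge0$, not all zero, choose a number $s$ from any distribution on the nonnegative integers. Then draw $s$ vertices independently, with probabilities proportional to $\mu$. We call the set of vertices drawn a *$\mu$-sample*. Independent demands are the case where $\mu_v=-\ln(1-p_v)$ and $s$ is Poisson with mean $\mu(V)$. (Section 2.3 deals with $p_v=1$.) Other laws of $s$ give samples of fixed size, or demands correlated through a common random intensity.

**Adaptive stochastic k-center.** Let $\mathrm{OPT}^d_k(S)$ be the least radius within which $k$ centers from $V$ can cover $S$. The problem is to find the least $r\ge 0$ with
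$$P\big(\mathrm{OPT}^d_k(\tilde V)>r\big)\le\rho .$$

**Two-stage stochastic k-center.** A set $Z$ of at most $k_1$ centers is opened in advance. At most $k_2$ more are opened after $\tilde V$ is seen, where $k_1+k_2\ge1$. Let $r_d(k_1,k_2,\rho)$ be the least $r\ge0$ for which some $Z$ satisfies
$$P\big(Z\text{ and }k_2\text{ further centers cannot cover }\tilde V\text{ within }r\big)\le\rho .$$
The non-adaptive problem of [1] is the case $k_2=0$, and the adaptive problem is the case $k_1=0$.

**Adaptive stochastic set cover.** We are given sets $A\subseteq V$ that together cover $V$, with costs $c(A)\ge0$. Let $\mathrm{OPT}(S)$ be the least cost of covering $S$. We are interested in the quantiles of $\mathrm{OPT}(\tilde V)$.

### 1.1 Summary of our results

An *ultrametric* is a metric satisfying $D(u,w)\le\max\{D(u,v),D(v,w)\}$. It is the metric on the leaves of a weighted rooted tree.

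**Theorem 1 (one tree).** *Given $(V,d)$ and $\mu$, one can compute in deterministic polynomial time an ultrametric $D\ge d$ on $V$ with the following property. For every $\mu$-sample $\tilde V$, all $k_1,k_2$ and all $\rho\in[0,1]$,*
$$r_d(k_1,k_2,\rho)\;\le\; r_D(k_1,k_2,\rho)\;\le\;1536\; r_d(k_1,k_2,\rho).$$
*In particular, for all $k\ge1$ and $x\ge0$,*
$$P\big(\mathrm{OPT}^D_k(\tilde V)>1536x\big)\le P\big(\mathrm{OPT}^d_k(\tilde V)>x\big)\le P\big(\mathrm{OPT}^D_k(\tilde V)>x\big).$$

The tree does not depend on $k_1$, $k_2$, $\rho$, or the law of the sample size. The main step in its analysis is the following theorem, in which all distances are measured in $G$.

**Theorem 2 (cells and independent sets).** *For every finite graph $G=(V,E)$, one can compute in deterministic polynomial time a partition of $V$ into cells, each contained in a ball of radius $8$, with the following property. There is a size-preserving bijection $\Phi:2^V\to2^V$ such that, for every $X\subseteq V$, the cells $K$ that meet $X$ have distinct, pairwise non-adjacent representatives $y_K\in\Phi(X)$ with $\operatorname{dist}(y_K,K)\le7$.*

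For a single choice of parameters, the constants are smaller than in Theorem 1.

**Theorem 3 (algorithms).** *For independent demands in any finite metric, a deterministic polynomial-time algorithm finds $\hat r$ with*
$$r_d(k_1,k_2,\rho)\le\hat r\le48\,r_d(k_1,k_2,\rho).$$
*It also finds at most $k_1$ initial centers and a fixed assignment of each possible demand to a center within distance $\hat r$. With probability at least $1-\rho$, this assignment uses at most $k_2$ further centers. If $k_1=0$, the factor $48$ improves to $16$.*

The running time depends on $\rho$ only through its bit length. Since the assignment is fixed, it can be followed online, in any order of arrival.

For set cover, call two elements adjacent if some set contains both. Let $A^+$ consist of the elements within $23$ steps of $A$. If the sets are metric balls of a common radius $r$, then $A^+$ lies in the concentric ball of radius $47r$.

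**Theorem 4 (covering with costs).** *Given a set cover instance and $\mu$, one can compute in deterministic polynomial time a partition of the elements of positive weight into cells $K$, and sets $A_K$ of the instance with $K\subseteq A_K^+$, such that for every $\mu$-sample $\tilde V$ and every $b$,*
$$P\Big(\sum_{K:\,K\cap\tilde V\neq\emptyset}c(A_K)>b\Big)\le P\big(\mathrm{OPT}(\tilde V)>b\big).$$

We have not optimized the constants. A factor below $2$ in Theorem 3 is NP-hard even when every $p_v=1$ [12].

### 1.2 Related Work

The closest work is [1]. Besides the algorithms for trees, it describes extensions to planar and bounded-genus graphs that use additional centers. It also reduces the approximate counting of maximum independent sets to approximating the failure probability of an adaptive covering problem. We do not approximate this probability. We compute a number that lies between the failure probabilities at two radii.

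Swamy [17] treats two-stage covering problems with probabilistic constraints under black-box distributions. His algorithms relax $\rho$ to $(1+\kappa)\rho$ and take time polynomial in $1/(\kappa\rho)$, and he shows that the relaxation is unavoidable in that model. Cormode and McGregor [4], Guha and Munagala [9], and Huang and Li [14] choose fixed centers to minimize an expected radius. Huang and Li [13] also estimate expected optimal values over random point sets, and show that some related tail probabilities are inapproximable.

Fixed assignments have been compared with the adaptive optimum *in expectation*. Grandoni et al. [8] obtain a factor $O(\log mn)$ for set cover with $m$ sets, and Shmoys and Talwar [16] obtain a constant factor for the traveling salesman problem. Our comparison holds at every quantile. Comparing performance through a bijection on inputs is the idea of bijective analysis, introduced for paging by Angelopoulos, Dorrigiv and López-Ortiz [2].

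Random tree embeddings have expected distortion $\Theta(\log n)$ in the worst case [6]. Mendel and Naor [15] adapt them to clustering objectives with a polylogarithmic loss. For deterministic demands, one hierarchy is within a constant factor of the optimal $k$-center radius for all $k$ (Dasgupta and Long [5]), and one tree is within a constant factor for all concave single-sink routing costs (Goel and Post [7]). Up to the constant, the result of [5] corresponds to the case of Theorem 1 in which every vertex is present.

We use three known tools. The first is the threshold graph of Hochbaum and Shmoys [11]. The second is the greedy method of Charikar, Khuller, Mount and Narasimhan [3] for $k$-center with outliers, whose weighted form already gives a factor $3$ when $k_2=0$. The third is the majorization inequality for occupied urns of Wong and Yue [18]. The new ingredient is Theorem 2.

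## 2 Independent sets in a random subset

In this section we prove Theorem 2. The obvious attempt is to take one vertex of $X$ from each cell that $X$ meets. This fails because vertices in different cells may be adjacent.

We therefore set aside a *core* inside each cell, and examine the cores last. If a vertex of $X$ is found in a cell before its core is examined, the cell no longer needs that core. The core can then stand in for the neighbors of the vertex just found. That vertex may also be adjacent to the core of another cell. We build the cells so that a second spare core is available in this case.

### 2.1 Partition algorithm

Let $N[v]$ be the closed neighborhood of $v$. We say that $v$ *touches* a set $H$ if $N[v]\cap H\ne\emptyset$.

Start with $U_1=V$. For $t=1,2,\dots$, while $U_t\neq\emptyset$, do the following.

1. Choose $c_t\in V$ maximizing $|N[c_t]\cap U_t|$. The set $H_t=N[c_t]\cap U_t$ is the *core* of index $t$.
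2. Define the *block* $F_t=\{u\in U_t:\operatorname{dist}(u,H_t)\le2\}$, and set $U_{t+1}=U_t\setminus F_t$.
3. Merge $F_t$ with every earlier block that has not yet been merged with another block and that contains a vertex touching $H_t$.

The *cells* are the merged groups and the blocks that were never merged. A group of two or more blocks never changes after it is formed.

Each block $F_s$ lies within distance $3$ of $c_s$, so it has diameter at most $6$. A group formed at step $t$ therefore lies within distance $1+1+6=8$ of $c_t$. We need three further properties.

**(P1)** *We have $|H_1|\ge|H_2|\ge\cdots$, and $|N[v]\cap U_t|\le|H_t|$ for all $v$ and $t$.*

This follows from the choice of $c_t$.

**(P2)** *If $v$ touches $H_t$, then $N[v]\cap U_{t+1}=\emptyset$. Hence every vertex touches at most one core, and a vertex of $F_t$ touches no core of index less than $t$.*

Indeed, every vertex of $N[v]$ is within distance $2$ of $H_t$, so it is removed by the end of step $t$.

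**(P3)** *Suppose that $u\in F_t$ touches a core $H_{t'}$ in a different cell. Then the cell of $u$ contains a block $F_s$ with $s\neq t$ and $s<t'$.*

By (P2), $t'>t$. Since $F_t$ was not merged with $F_{t'}$ at step $t'$, it had been merged with another block before that step.

### 2.2 The bijection

Fix an order on $V$, and use it to resolve all choices below. Given $X$, we build a permutation $\varphi$ of $V$ and put $\Phi(X)=\varphi(X)$.

**Tests.** A vertex is *unused* if it is not yet an image under $\varphi$. To *test $u$ at $y$*, where $y$ is unused, is to set $\varphi(u)=y$. The test *succeeds* if $u\in X$. In that case $y$ becomes *accepted* and the cell of $u$ becomes *hit*. A vertex is *pending* if it is untested and its cell is not hit. Only pending vertices are tested.

Call a vertex *outer* if it lies in no core. The first phase has rounds $t=1,2,\dots$, and round $t$ tests the pending outer vertices of $F_t$, one at a time. Thus, during round $t$, all pending outer vertices lie in $U_t$. The second phase tests the pending vertices of the cores. Finally, $\varphi$ maps the untested vertices to the unused ones in increasing order.

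**Jobs.** A *job* has a set of pending vertices as its *members*. It *occupies* a core, at which its members can be tested. There are two kinds.

- *Core job $t$* has as members the pending vertices of $H_t$. Initially it occupies $H_t$.
- The *neighbor job* of an accepted vertex $v$, once created, has as members the pending outer vertices of $N[v]$.

When a cell becomes hit, its core jobs are deleted at once. They *vacate* the cores they were occupying.

**First phase.** Let $u\in F_t$ be the next pending outer vertex, and let $K$ be its cell.

- **Rule A.** If $u$ is a member of a neighbor job, choose one such job and test $u$ at an unused vertex of its core. On success, move this job to the core vacated by core job $t$.
- **Rule B.** Otherwise, test $u$ at $u$. If the test succeeds and $u$ does not touch $H_t$, take two more steps.
  - **(B1)** Create the neighbor job of $u$, at the core vacated by core job $t$.
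  - **(B2)** If $u$ touches an occupied core $H_{t'}$, choose a block $F_s\subseteq K$ with $s\ne t$ and $s<t'$. Move the job at $H_{t'}$ to the core vacated by core job $s$.

**Second phase.** The neighbor jobs now have no members, and we delete them. Test each pending vertex of $H_t$ at an unused vertex of the core occupied by core job $t$.

**Lemma 5.** *All these steps can be carried out, and the accepted vertices form an independent set.*

*Proof.* We show that the following statements hold before and after each step of round $t$.

- **(a)** Different jobs occupy different cores, and no accepted vertex touches an occupied core.
- **(b)** Each existing core job $s$ occupies a completely unused core of index at most $s$. Each neighbor job occupies a core of index at most $t$, with at least as many unused vertices as the job has members.
- **(c)** If $H_s$ is occupied by a job other than core job $s$, then the cell of $H_s$ is hit.
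- **(d)** The accepted vertices are independent. Every pending outer vertex adjacent to an accepted vertex is a member of a neighbor job.

They hold initially, and they survive passing to the next round. The test in Rule A is possible by (b). The test in Rule B is possible because an outer vertex is used only in its own test. A failed test preserves (a)–(d), since in Rule A the job loses one member while its core loses one unused vertex.

Now suppose that the test of $u$ succeeds, so that $K$ becomes hit. Consider the core vacated by a core job $s$ of $K$. It is completely unused, it has index at most $s$, and no previously accepted vertex touches it. It also lies in a hit cell, because either it is $H_s$ or (c) applies. By (P1), the core vacated by core job $t$ has at least $|H_t|$ vertices, which is enough for any neighbor job. So placing a neighbor job there respects (b) and (c).

*Rule A.* Let the accepted vertex be $y\in H_s$. By (a), it is not adjacent to an earlier accepted vertex. By (b), $s\le t$. By (c), the cell of $H_s$ was hit before this step, while $K$ was not, so $s<t$. Then (P2) gives $N[y]\cap U_t=\emptyset$, so $y$ has no pending outer neighbor. This proves (d). The only core that $y$ touches is $H_s$, and the job leaves that core. This proves (a).

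*Rule B.* By (d), $u$ has no accepted neighbor. By (c), each core inside $K$ could hold only its own core job before this step. Hence all cores inside $K$ are unoccupied once those jobs are deleted.

If $u$ touches $H_t$, then by (P2) it touches no other core and has no neighbor in $U_{t+1}$. Since $F_t$ now has no pending vertices, (a) and (d) hold.

If $u$ does not touch $H_t$, then by (P2) it touches no core of index at most $t$. Step (B1) therefore restores (d), using a core that $u$ does not touch.

Suppose that $u$ still touches an occupied core $H_{t'}$. Then $t'>t$, so this is not the core used in (B1), and it lies outside $K$. By (P3), the block $F_s$ required in (B2) exists. By (b), the job at $H_{t'}$ is a core job. It moves to a completely unused core of index at most $s<t'$ in a hit cell, so (b) and (c) hold. This core differs from the one used in (B1), because $s\ne t$. It is not touched by $u$, because $u$ touches only $H_{t'}$. This proves (a).

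In the second phase, (b) and (P1) give each core job enough unused vertices for all its members. A vertex accepted in this phase lies in an occupied core, so by (a) it has no accepted neighbor. It touches no other core, and the job at its core is deleted. Hence (a) and independence persist to the end. ∎

Each cell is tested until it is hit or exhausted. So the hit cells are exactly the cells that meet $X$. There is one accepted vertex for each hit cell, and all accepted vertices belong to $\Phi(X)$.

A job may have moved many times, so a vertex can be accepted far from the cell being tested. We next match cells to nearby accepted vertices.

**Lemma 6.** *The hit cells can be matched to the accepted vertices so that each cell is within distance $7$ of its representative.*

*Proof.* We maintain such a matching. We also maintain, for every job, a *trail*
$$t_0,\ y_1,\ t_1,\ \dots,\ y_j,\ t_j\qquad(j\ge0)$$
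with the following properties.

- The job occupies $H_{t_j}$.
- Each $y_i$ is accepted and touches $H_{t_{i-1}}$. It lies in the same cell as $H_{t_i}$, and it currently represents that cell.
- For core job $t$, we have $t_0=t$. For the neighbor job of $v$, the block $F_{t_0}$ meets $N[v]$.
- No vertex occurs twice, in the same trail or in different trails.

Initially the trail of core job $t$ is just $t$.

Suppose that a test of $u$ succeeds at a vertex $y_{j+1}$ in the core of a job, either by Rule A or in the second phase. We shift representatives along the trail of this job. The cell of $u$ receives $y_1$, and for $1\le i\le j$ the cell of $y_i$ receives $y_{i+1}$.

For $i\ge1$, the vertex $y_{i+1}$ touches $H_{t_i}$, so it is within distance $1$ of its new cell. The vertex $y_1$ touches $H_{t_0}$, so $\operatorname{dist}(y_1,c_{t_0})\le2$. Also $u$ is within distance $2$ of $F_{t_0}$, so $\operatorname{dist}(u,c_{t_0})\le5$. Thus $\operatorname{dist}(u,y_1)\le7$.

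We then discard this trail. The other trails are unaffected, since they share no vertex with it. In Rule A, the neighbor job inherits the trail of the deleted core job $t$. This is valid because $u\in F_t$ was one of its members.

After a success in Rule B, we let $u$ represent its own cell. In (B1), the new job inherits the trail of core job $t$. In (B2), the moved job takes its old trail, which ends in $t'$, followed by $u$, followed by the trail of core job $s$. This is a trail because $u$ touches $H_{t'}$ and lies in the cell of $H_s$. All other trails of deleted jobs are discarded, so no vertex occurs twice. ∎

**Proof of Theorem 2.** It remains to show that $\Phi$ is a bijection. It preserves size because $\varphi$ is a permutation. Each tested pair $(u,y)$ is determined by the outcomes of the earlier tests, and the test succeeds exactly when $y\in\Phi(X)$. Given $\Phi(X)$, we can therefore replay the procedure and recover $\varphi$, including its final extension. This gives $X=\varphi^{-1}(\Phi(X))$. So $\Phi$ is injective, and hence bijective. ∎

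**Running time complexity.** The partition takes at most $n$ steps of $O(n^2)$ operations each. The bijection is used only in the analysis.

### 2.3 Extensions

**Extension to weighted vertices.** For positive weights $\mu$, run the partition algorithm with $\mu(N[c]\cap U_t)$ in place of $|N[c]\cap U_t|$. The cells still have radius at most $8$.

**Corollary 7.** *For every law of the sample size, there are two coupled $\mu$-samples $X$ and $Y$ with that law such that, with probability one, the cells meeting $X$ have distinct, pairwise non-adjacent representatives in $Y$, each within distance $7$ of its cell.*

*Proof.* It suffices to treat a fixed sample size $s$. The same run of the algorithm is valid for every positive $\mu'$ satisfying
$$\mu'(N[v]\cap U_t)\le\mu'(H_t)\qquad\text{for all }v,t.$$
These inequalities define a rational polyhedral cone, in which rational points are dense. So we can choose positive integer vectors $\mu'$ in the cone such that $\mu'(V)\to\infty$ and $\mu'/\mu'(V)\to\mu/\mu(V)$.

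Replace each vertex $v$ by a clique of $\mu'_v$ copies, and join all copies of adjacent vertices. Our run lifts to a valid unweighted run on this graph. Apply Theorem 2 to a uniformly random $s$-subset of its vertices. The image under $\Phi$ is again a uniformly random $s$-subset.

Project both subsets to $V$. Distinct non-adjacent copies project to distinct non-adjacent vertices, and distances do not increase. So the projected pair has the required representatives. Each projected set converges in law to the set given by $s$ independent draws. Since $2^V\times2^V$ is finite, a subsequence of the joint laws converges, and its limit is the required coupling. ∎

**Exact arithmetic and certain demands.** All constructions in this paper use $\mu$ only to compare the weights of two sets. If $\mu_v=-\ln(1-p_v)$ with rational $p_v$, this amounts to comparing two products of rationals, which takes polynomial time.

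If some $p_v=1$, give all such vertices a common weight $M$ that exceeds the total weight of the other vertices. The comparisons, and hence all our partitions, do not depend on $M$. Our inequalities between probabilities then pass to the limit $M\to\infty$.

**Extension to counting.** Let $i_k(G)$ be the number of independent $k$-sets in $G$. Let $G^{16}$ be the graph joining vertices at distance at most $16$. If the cells of Theorem 2 have sizes $n_1,\dots,n_m$, then for every $k$,
$$i_k(G^{16})\;\le\;[x^k]\prod_{j=1}^m(1+n_jx)\;\le\;i_k(G).$$
The middle term counts the $k$-sets that meet $k$ different cells. Every independent $k$-set of $G^{16}$ is such a set, and $\Phi$ maps such sets injectively to independent $k$-sets of $G$. Thus, although independent sets are hard to count even approximately, a number between these two counts can be found in deterministic polynomial time.

## 3 Adaptive stochastic k-center problem

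Here we prove Theorem 3 for $k_1=0$ and $k_2=k$. The algorithm assigns each vertex to the center of its cell, and opens that center when the cell contains a demand.

For $r\ge0$, let $G_r$ be the graph on the vertices of positive weight in which $u$ and $v$ are adjacent if $d(u,v)\le2r$. Compute the weighted partition of $G_r$. Each cell lies within $d$-distance $16r$ of a vertex, which we take as its center. Let $q(r)$ be the probability that $\tilde V$ meets more than $k$ cells. Then
$$P\big(\mathrm{OPT}^d_k(\tilde V)>16r\big)\;\le\;q(r)\;\le\;P\big(\mathrm{OPT}^d_k(\tilde V)>r\big).\tag{1}$$

The first inequality holds because the centers of the cells that meet $\tilde V$ cover it within $16r$. For the second, use Corollary 7. If $X$ meets more than $k$ cells, then $Y$ contains $k+1$ vertices at pairwise distances greater than $2r$. No ball of radius $r$ contains two of them, so $\mathrm{OPT}^d_k(Y)>r$.

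The optimal radius $r_d(0,k,\rho)$ is one of the distances in $V$, possibly zero. Try all these distances, and take the least $r$ with $q(r)\le\rho$. By (1),
$$r\le r_d(0,k,\rho)\le16r .$$
Return $\hat r=16r$ and the assignment to cell centers.

**Running time complexity.** With independent demands, the cells are met independently, and cell $K$ is met with probability $\pi_K=1-\prod_{v\in K}(1-p_v)$. Hence $q(r)$ is the sum of the coefficients of degree greater than $k$ in $\prod_K(1-\pi_K+\pi_Kx)$. It can be computed exactly with $O(n^2)$ operations on rationals of polynomial length. There are $O(n^2)$ radii to try.

## 4 Two-stage stochastic k-center problem

If we knew the optimal initial centers, we could apply Corollary 7 to the vertices they leave uncovered. We do not know them, so we use that partition only in the analysis. We show that any partition with sufficiently heavy cells does at least as well.

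### 4.1 Algorithm for general metrics

Call a partition of $V$ *$R$-heavy* if, for every $j$, its $j$ heaviest cells weigh at least as much as any union of $j$ balls of radius $R$. If there are fewer than $j$ cells, we take all of them. This condition involves only the non-adaptive covering problem. We will see that it controls the adaptive and two-stage problems as well.

We need the following form of the inequality of Wong and Yue [18]. Let $a$ be a nonnegative vector with sum at most $1$. Throw $s$ balls independently, each landing in urn $i$ with probability $a_i$, and in no urn with the remaining probability. Let $N_s(a)$ be the number of nonempty urns.

**Lemma 8.** *Let $a$ and $b$ be two such vectors, sorted in decreasing order and padded with zeros to the same positive length. Suppose that $\sum_{i>j}a_i\le\sum_{i>j}b_i$ for all $j\ge0$. Then $P(N_s(a)>k)\le P(N_s(b)>k)$ for all $s$ and $k$.*

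*Proof.* Increase $a_1$ until the two sums agree. This increases $N_s(a)$ stochastically. The new vector majorizes $b$. By [10], it can be turned into $b$ by finitely many steps, each of which brings two entries closer and keeps their sum.

For one such step, condition on which balls land in this pair of urns, and on where the other balls land. Suppose that $h\ge1$ balls land in the pair, and that the two urns have relative weights $x$ and $1-x$. At least one of them is nonempty, and both are with probability $1-x^h-(1-x)^h$. This does not decrease as $x$ approaches $1/2$. If $h=0$, nothing changes. ∎

**Lemma 9.** *Let $\mathcal Q$ be a $16r$-heavy partition, and let $\mathcal Q^-$ consist of all its cells except the $k_1$ heaviest. For every $\mu$-sample $\tilde V$, every $k_2\ge0$ and every set $Z$ of at most $k_1$ centers,*
$$P\big(\tilde V\text{ meets more than }k_2\text{ cells of }\mathcal Q^-\big)\le P\big(Z\text{ and }k_2\text{ further centers cannot cover }\tilde V\text{ within }r\big).$$

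*Proof.* Let $W$ be the set of vertices of positive weight that are not within distance $r$ of $Z$. Let $\mathcal P$ be the weighted partition of the induced graph $G_r[W]$. It has no cells if $W$ is empty, and otherwise $\tilde V\cap W$ is a $\mu|_W$-sample. As in (1), Corollary 7 shows that the right-hand side is at least
$$P\big(\tilde V\text{ meets more than }k_2\text{ cells of }\mathcal P\big).$$

Fix $j\ge0$. The balls of radius $r$ around $Z$, together with the $j$ heaviest cells of $\mathcal P$, lie in a union of $k_1+j$ balls of radius $16r$. The $k_1+j$ heaviest cells of $\mathcal Q$ weigh at least as much as this union. Taking complements, the weight of $\mathcal Q^-$ outside its $j$ heaviest cells is at most the weight of $\mathcal P$ outside its $j$ heaviest cells.

Now condition on the sample size, and apply Lemma 8 to the cell weights of $\mathcal Q^-$ and $\mathcal P$, divided by $\mu(V)$. ∎

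**Computing a heavy partition.** We use the greedy method of [3]. We adapt it to keep the cells of a given partition intact, which we need for the tree.

**Lemma 10.** *Let $\mathcal Q'$ be a partition of $V$ whose cells have diameter at most $\Delta$. For any $R\ge0$, one can compute in polynomial time an $R$-heavy partition whose cells are unions of cells of $\mathcal Q'$ and lie in balls of radius $3R+2\Delta$.*

*Proof.* For $c\in V$, let $B'(c)$ be the union of the cells of $\mathcal Q'$ that meet $B(c,R)$. Start with $U=V$, and repeat the following until $U$ is empty.

1. Choose a heaviest nonempty set of the form $B'(c)\cap U$, and call it the *seed*.
2. Form a new cell from all vertices of $U$ that belong to some $B'(c')$ meeting the seed. Remove this cell from $U$.

The new cell contains the seed and is a union of cells of $\mathcal Q'$. Each of its vertices is within distance $\Delta+2R+\Delta+R$ of $c$.

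To prove heaviness, take any $j$ sets $O_1,\dots,O_j$ of the form $B'(c)$, with union $O$. We may assume that the algorithm makes at least $j$ steps. Let $U$ be the set that remains after step $j$.

If $O_i$ meets one of the first $j$ seeds, then all that remains of $O_i$ is removed in that step. So $O_i$ misses $U$ and all later seeds. Suppose that exactly $h$ of the sets $O_i$ meet none of the first $j$ seeds. Then at most $j-h$ of these seeds meet $O$, so at least $h$ of them miss $O$. Each seed weighs at least as much as every $O_i\cap U$. Therefore
$$\mu(O\cap U)\le\mu\big((V\setminus U)\setminus O\big),$$
which gives $\mu(O)\le\mu(V\setminus U)$. The set $V\setminus U$ is a union of $j$ cells, and $B(c,R)\subseteq B'(c)$, so the partition is $R$-heavy. ∎

**Proof of Theorem 3.** For each distance $r$ in $V$, including zero, apply Lemma 10 to the partition into singletons with $R=16r$. Each cell has a center within distance $48r$ of all its vertices. Open the centers of the $k_1$ heaviest cells in advance. As in Section 3, compute exactly the probability that $\tilde V$ meets more than $k_2$ other cells.

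Take the least $r$ for which this probability is at most $\rho$. By Lemma 9, $r\le r_d(k_1,k_2,\rho)$. The solution found is feasible at radius $\hat r=48r$, so $r_d(k_1,k_2,\rho)\le\hat r$. Section 3 gave the factor $16$ for $k_1=0$. ∎

### 4.2 Reduction to a tree metric

Heaviness does not depend on $k_1$, $k_2$, $\rho$ or the sample size. So one nested sequence of heavy partitions serves all these parameters.

**Proof of Theorem 1.** Assume $n\ge2$. Let $R_0$ be half the least positive distance, and put $R_i=8^iR_0$. Let $\mathcal Q_0$ be the partition into singletons, which is $R_0$-heavy. For $i\ge1$, obtain $\mathcal Q_i$ from $\mathcal Q_{i-1}$ by Lemma 10 with $R=R_i$. By induction, the cells of $\mathcal Q_i$ have diameter at most
$$2\,(3R_i+2\cdot12R_{i-1})=12R_i .$$
Once $R_i$ reaches the diameter of $V$, there is only one cell. So only polynomially many levels need to be computed.

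Define $D(u,v)$ as the $d$-diameter of the smallest cell, over all levels, that contains both $u$ and $v$. Since the partitions are nested, $D$ is an ultrametric. Also $D\ge d$, which gives $r_d\le r_D$.

For the other inequality, let $r=r_d(k_1,k_2,\rho)$, and let $Z$ be an optimal set of initial centers. Take the least $i$ with $R_i\ge16r$. Then $\mathcal Q_i$ is $16r$-heavy. If $r=0$, its cells are singletons. Otherwise $r\ge2R_0$, so $i\ge1$ and $R_i<128r$. In both cases, its cells have $D$-diameter at most $1536r$.

Choose one vertex of each cell as its center. Open the centers of the $k_1$ heaviest cells in advance, and open the others when their cells contain a demand. By Lemma 9, more than $k_2$ further centers are needed with probability at most $\rho$. Hence $r_D(k_1,k_2,\rho)\le1536r$.

The last statement of the theorem follows from $D\ge d$ and from the case $k_1=0$, $k_2=k$, $\rho=P(\mathrm{OPT}^d_k(\tilde V)>x)$. ∎

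**Limits of the reduction.** Let $V=\{1,\dots,n\}$ with $d(i,j)=|i-j|$. Every ultrametric $D\ge d$ has $D(i,i+1)\ge n-1$ for some $i$. With one center, the scenario $\{i,i+1\}$ then has radius $1$ in $d$ and at least $n-1$ in $D$. So the comparison in Theorem 1 cannot hold scenario by scenario, and the ultrametric must depend on $\mu$.

The theorem also fails for arbitrary correlations. If $\tilde V$ is a uniformly random pair of consecutive vertices and $\rho<1/(n-1)$, then $r_d(0,1,\rho)=1$, while $r_D(0,1,\rho)\ge n-1$ for every such $D$.

## 5 Adaptive stochastic set cover problem

With non-uniform costs, it is not enough to count the cells that meet $\tilde V$. We now use the fact that each representative lies close to its cell.

**Proof of Theorem 4.** Let $G$ be the graph on the elements of positive weight in which two elements are adjacent if some set contains both. Compute its weighted partition. For each cell $K$, let $A_K$ be a cheapest set containing an element within distance $7$ of $K$. Since $K$ has diameter at most $16$, every element of $K$ is within $23$ steps of $A_K$. Thus $K\subseteq A_K^+$.

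Take the coupling $(X,Y)$ of Corollary 7. No set contains two representatives, because they are pairwise non-adjacent. Any cover of $Y$ therefore uses a different set for each $y_K$, and that set costs at least $c(A_K)$. Hence
$$\sum_{K:\,K\cap X\ne\emptyset}c(A_K)\le\mathrm{OPT}(Y).$$
Both $X$ and $Y$ have the law of $\tilde V$, and the theorem follows. ∎

**Computing the value-at-risk.** With independent demands, the sum in Theorem 4 has independent terms. For integer costs, its distribution is given by the coefficients of $\prod_K(1-\pi_K+\pi_Kx^{c(A_K)})$, which can be computed exactly in pseudo-polynomial time. At every level $\rho$, its value-at-risk is at most that of the optimal cover by the given sets, and at least that of the optimal cover by the enlarged sets. For balls of a common radius, the only loss is the factor $47$ in the radius.
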